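# The prism of learning regimes in large linear autoencoders: all scalings and the long-time limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Golikov, Gusev and Yarotsky associated the learning regimes of a large weight-tied linear autoencoder with the faces of a triangular prism. Their classification concerns formal loss expansions, and they proved convergence of trajectories in four of its 21 phases, on bounded time intervals. We prove the classification at the level of trajectories. A single continuous family of train and population curves, indexed by the closed prism, approximates the normalized losses for every joint scaling of input dimension $p$, latent width $n$, sample size $m$ and initialization variance. The error in the mean is $O(1/p)$, which is optimal. The curves are given by a resummation of the formal expansion that converges at all times, including in the previously unsolved free regime. We also show that convergence is uniform over all $t\ge0$ when the width or the sample size exceeds the input dimension by a fixed factor and the initialization does not vanish. The main step is a dimension-free bound, requiring no eigengap, on the time the flow takes to approach the PCA optimum.

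## 1 Introduction

The gradient flow of a large model can often be expanded in powers of time, with coefficients that are explicit in the sizes of the problem. Comparing the dominant terms of these coefficients separates the possible scalings into phases (Yarotsky et al., 2026). Such a calculation sees only an infinitesimal neighborhood of the initialization. This raises a question: *Does the formal phase diagram describe every limiting learning curve, and do these curves remain accurate until the end of training?*

We consider this question for the weight-tied linear autoencoder. Golikov et al. (2026), cited below as GGY, proved that its formal phases for Gaussian data correspond to the 21 faces of a triangular prism, counting the interior. They derived limiting dynamics on four of the five facets. They left open the completeness of the classification for trajectories, the fifth ("free") facet, and the joint limit of large dimension and large time.

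We settle the first problem, in one explicit normalization that covers all scalings. We solve the second by a convergent series. We settle the third when $p$ is asymptotically smaller than $\max(n,m)$ and the initialization does not vanish.

**Our contributions.**

1. We construct limiting train and population curves on the whole closed prism and show that they exhaust the limits of the normalized losses. The finite-size error bounds are uniform over all phases (Theorem 3.1).
2. We prove convergence uniformly in time when $n>p$ or $m>p$ asymptotically (Theorem 4.1). This rests on a dimension-free saddle-avoidance theorem for arbitrary well-conditioned data (Theorem 4.2).
3. On the free facet we prove a universal decay bound, and exact $t^{-2}$ tails when $n,m>p$ (Proposition 4.3).

## 2 Problem statement

The setting is that of GGY's prism theorem. The data $X\in\mathbb R^{p\times m}$ and the matrix $Z\in\mathbb R^{n\times p}$ have independent standard Gaussian entries. For weights $U\in\mathbb R^{n\times p}$, put $A=U^\top U$ and $S=XX^\top/m$. The losses and the training dynamics are
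$$
\widehat L=\frac{\operatorname{Tr}[S(I-A)^2]}{2p},\qquad L=\frac{\operatorname{Tr}(I-A)^2}{2p},\qquad \dot U=-\eta\nabla\widehat L(U),\qquad U(0)=\sigma Z. \tag{1}
$$
We write $\{M,N\}=MN+NM$ and use $\|\cdot\|$ for the operator norm.

Let $\rho=n\sigma^2$ and $\Lambda=1+n\sigma^2+p\sigma^2$. We assign to each model the point $\theta=(x,y,z,\beta)$ with
$$
(x,y,z)=\frac{(1,\ n\sigma^2,\ p\sigma^2)}{\Lambda},\qquad \beta=\frac p{p+m},\qquad\bar\beta=1-\beta .
$$
It lies in the prism $\mathcal P=\{x,y,z\ge0,\ x+y+z=1\}\times[0,1]$. The facets of $\mathcal P$ correspond to the five basic regimes of GGY.

| Regime | Large-data | Small-data | Mean-field | Narrow-latent | Free |
|---|---|---|---|---|---|
| Facet | $\beta=0$ | $\beta=1$ | $z=0$ | $y=0$ | $x=0$ |

The learning rate sets the unit of time. We take $\eta=px\bar\beta$ and normalize the losses as
$$
F_{\rm tr}(t)=\frac{\widehat L(t)-\operatorname{Tr}S/(2p)}{\rho\Lambda},\qquad F_{\rm pop}(t)=\frac{L(t)-L(0)}{\rho\Lambda\bar\beta}. \tag{2}
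$$
This retains the corrections of order $n/p$ and $m/p$ that GGY study on the narrow-latent and small-data facets.

Put $B=A/\Lambda$, $W=\bar\beta S$ and $\omega(M)=\operatorname{Tr}M/(py\bar\beta)$. Then
$$
\dot B=\{B,\{W,xI-B\}\},\qquad F_{\rm tr}=\omega\big(W(\tfrac12B^2-xB)\big),\qquad F_{\rm pop}=\omega\big(\tfrac12B^2-xB\big)\Big|_0^t. \tag{3}
$$

## 3 A phase diagram of learning trajectories (Appendix B)

**General framework.** Consider polynomials in two noncommuting letters $\mathsf b,\mathsf w$. Define a derivation $\mathcal D$ and two polynomials by
$$
\mathcal D\mathsf w=0,\qquad \mathcal D\mathsf b=\{\mathsf b,\{\mathsf w,x-\mathsf b\}\},\qquad f_{\rm pop}=\tfrac12\mathsf b^2-x\mathsf b,\qquad f_{\rm tr}=\mathsf wf_{\rm pop}.
$$
Call a word *mixed* if it contains both letters. For a mixed word with $a$ letters $\mathsf b$ and $a'$ letters $\mathsf w$, set
$$
\omega_\theta(\text{word})=\sum_\pi y^{i-1}z^{a-i}\,\bar\beta^{\,i'-1}\beta^{a'-i'}. \tag{4}
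$$
The sum is over noncrossing partitions $\pi$ of the positions in which no block contains both letters. The numbers of $\mathsf b$-blocks and $\mathsf w$-blocks are $i$ and $i'$. Extend $\omega_\theta$ linearly.

For $\ell\in\{\rm tr,pop\}$ put $d_{\ell,j}(\theta)=\omega_\theta(\mathcal D^jf_\ell)$, with the convention $d_{{\rm pop},0}=0$. Fix $\tau=10^{-4}$. With $\left[{k\atop j}\right]$ the unsigned Stirling numbers of the first kind, define
$$
c_{\ell,k}(\theta)=\frac1{k!}\sum_{j=0}^k\left[{k\atop j}\right]\tau^jd_{\ell,j}(\theta),\qquad
\boxed{\mathcal F_\ell(t;\theta)=\sum_{k\ge0}c_{\ell,k}(\theta)\,(1-e^{-t/\tau})^k.} \tag{5}
$$
Every $c_{\ell,k}$ is an explicit polynomial in $\theta$.

**Autoencoder phase diagram.**

**Theorem 3.1 (Prism theorem for trajectories).**

1. *The coefficients $c_{\ell,k}$ are bounded on $\mathcal P$ by an absolute constant. Hence (5) converges for every $t\ge0$. Its sum is continuous in $(t,\theta)$ and analytic in $t$, with $j$-th derivative $d_{\ell,j}(\theta)$ at $t=0$.*
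2. *For every $T$ there is $C_T$ such that, for all $p\ge C_T$, all $n,m\ge1$ and all $\sigma>0$,*
$$
\sup_{t\le T}\big|\mathbb EF_\ell(t)-\mathcal F_\ell(t;\theta)\big|\le\frac{C_T}p,\qquad
\mathbb E\sup_{t\le T}\big|F_\ell(t)-\mathcal F_\ell(t;\theta)\big|\le C_T\Delta,
$$
*where $\Delta^2=(1/n+1/p)(1/m+1/p)$.*
3. *Every sequence of models with $p,n,m\to\infty$ has a subsequence along which $(F_{\rm tr},F_{\rm pop})$ converges in probability, uniformly on compact time intervals. The possible limits are exactly the pairs $(\mathcal F_{\rm tr},\mathcal F_{\rm pop})(\cdot\,;\theta)$ with $\theta\in\mathcal P$.*
4. *Under a power-law scaling, $\theta$ converges. Two such scalings have the same formal phase in the sense of GGY if and only if their limits lie in the relative interior of the same face of $\mathcal P$. At the limit, $d_{\ell,j}$ is the normalized sum of the leading monomials of order $j\ge1$.*

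The rate $1/p$ cannot be improved, since $\mathbb EF_{\rm tr}(0)-\mathcal F_{\rm tr}(0;\theta)=z/(2p)$. The second bound is therefore also optimal when $n,m\gtrsim p$.

**Proof sketch.** The losses extend holomorphically to a neighborhood of $[0,\infty)$ whose size does not depend on the hyperparameters. Their coefficients in the variable $1-e^{-t/\tau}$ are therefore bounded. The means and rescaled variances of these coefficients are polynomials in $p/(p+n)$, $p/(p+m)$ and $1/p$. Markov's polynomial inequality turns boundedness into error estimates that grow only polynomially with the order. These estimates can be summed at any fixed time. ∎

**Remark 3.2.** Formula (4) gives
$$
\mathcal F_{\rm tr}(0)=\tfrac{1-3x}2,\qquad \mathcal F_{\rm pop}'(0)=-4[(2x-1)^2+yz],\qquad \mathcal F_{\rm tr}'(0)=\mathcal F_{\rm pop}'(0)-\beta z(4x-6y-3z).
$$
The curves thus determine a generic $\theta$ up to at most two choices. The parametrization is not injective. At $\beta=0$, (4) is a Narayana polynomial, which is symmetric in $y$ and $z$. The edges "large-data and mean-field" and "large-data and narrow-latent" are therefore different formal phases with the same normalized curves.

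## 4 Limiting solutions at large times (Appendix C)

### 4.1 Convergence uniformly in time

**Theorem 4.1.** *Let $p,n,m\to\infty$ and $\theta\to\theta_*=(x_*,y_*,z_*,\beta_*)$. Assume $x_*<1$, and assume that $z_*<y_*$ or $\beta_*<1/2$. Then, for both losses,*
$$
\sup_{t\ge0}\big|F_\ell(t)-\mathcal F_\ell(t;\theta_*)\big|\longrightarrow0\qquad\text{in probability.}
$$
*Moreover, the global (PCA) minimum of the normalized train loss converges in probability to $\mathcal F_{\rm tr}(\infty;\theta_*)$.*

In the original parameters, the hypotheses say that $(n+p)\sigma^2$ stays bounded away from zero and that $\lim p/\max(n,m)<1$. Under them, dimension and time may tend to infinity in either order or together.

The hard case is $n<p<m$. The train loss then has exponentially many saddles, and the eigenvalue gaps of $S$ tend to zero. Almost sure saddle avoidance at each fixed size does not prevent the limiting curve from stalling above the optimum. The next theorem rules this out.

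**Theorem 4.2 (Dimension-free approach to PCA).** *For every $K\ge1$ and $\varepsilon>0$ there is $T=T(K,\varepsilon)$ with the following property. Let $n\le p$ and $p\sigma^2\ge1/K$. Let $S$ be any fixed symmetric matrix with eigenvalues $K\ge\lambda_1\ge\dots\ge\lambda_p\ge1/K$. Run (1) with $\eta=p$, let $P(t)$ be the orthogonal projector onto the row space of $U(t)$, and set*
$$
\mathcal E(t)=\frac1p\Big(\sum_{i\le n}\lambda_i-\operatorname{Tr}SP(t)\Big).
$$
*Then*
$$
\mathbb P\Big(\operatorname{spec}\big(U(0)U(0)^\top\big)\subset[1/K,K]\ \text{ and }\ \sup_{t\ge T}\mathcal E(t)>\varepsilon\Big)\le e^{-p^2}.
$$

### 4.2 Free

The free curves are obtained by putting $x=0$ in (5). Their large-time behavior is as follows.

**Proposition 4.3.**

1. *On the whole facet $x=0$, we have $0\le\mathcal F_{\rm tr}(t;\theta)\le1/(2t)$. If $p,n,m\to\infty$ and $\theta\to\theta_*$ with $x_*=0$ and $(y_*,\beta_*)\ne(0,1)$, then $F_{\rm tr}$ converges in probability uniformly on $[0,\infty)$.*
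2. *If $x=0$, $z<y$ and $\beta<1/2$, then as $t\to\infty$,*
$$
\mathcal F_{\rm tr}(t)\sim\frac{1}{32\,y\bar\beta(1-2\beta)\,t^2},\qquad
\mathcal F_{\rm pop}(t)-\mathcal F_{\rm pop}(\infty)\sim\frac1{32\,y(1-2\beta)^3\,t^2}.
$$

In part 2, the proof shows that $4tB(t)$ approaches $W^{-1}$. As the large initial weights shrink, the encoder becomes a multiple of a whitening map for the training data.

## 5 Discussion, limitations, and future work

The prism is a compactification of the space of hyperparameters on which the learning curves are continuous. The balanced regime, the five basic regimes and all their combinations are restrictions of the one formula (5). Scalings that are not power laws produce no further limits.

**Limitations and open problems.** Theorems 3.1 and 4.1 assume Gaussian data, as does GGY's prism theorem. Their four facet theorems allow more general data. Completeness refers to our time unit and to the normalization (2). The series (5) is not a closed form, and we have not optimized its speed of convergence.

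Uniformity in time cannot hold on all of $\mathcal P$. At $x=1$, $\beta=0$ we have $\mathcal F_{\rm tr}(t)=-e^{4t}$, while every finite model has bounded loss. Apart from Proposition 4.3, we leave the joint limit open when $p\ge\max(n,m)$ asymptotically. This region contains the null-space trapping found by GGY.

## AI use statement

This paper was written by an AI system. No numerical experiments were run.

## A Related works

### A.1 Large-size limits and formal expansions

**Prior work.** Yarotsky et al. (2026) introduced the classification by dominant diagrams and summed the resulting series formally in several models. GGY is the closest work to ours. We take from it the model, the closed equation for $A$, and the tree bound for ring diagrams. Formula (4) is a normalized mixed-moment formula for free Poisson variables (Nica and Speicher, 2006). At fixed aspect ratios, asymptotic freeness (Voiculescu, 1991) offers another route to a qualitative finite-time limit. Controlling a $1/p$ expansion through Markov's inequality is the polynomial method of Chen et al. (2024a,b). Continuing a series by a conformal change of variable is classical.

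**Our contribution.** We apply the polynomial method to the time expansion, interpolating in three size parameters at once. This proves that the resummed series describes the flow, with bounds that survive when aspect ratios degenerate.

### A.2 Convergence to principal subspaces

**Prior work.** Oja's flow was analyzed by Yan et al. (1994). Bah et al. (2019) note that the tied flow reduces to it for orthonormal initial rows, and they prove convergence results for almost every initialization in fixed dimension. Bodin and Macris (2023) and Martin et al. (2026) study high-dimensional limits of related matrix flows that have explicit solutions. General saddle avoidance (Lee et al., 2016) gives no time bound, and escape can take exponentially long (Du et al., 2017).

**Our contribution.** Theorem 4.2 gives a dimension-free time for the tied flow from Gaussian initialization, without an explicit solution. Its proof uses the weighted norms of the Lyapunov–Perron method and a volume count in the spirit of Bowen and Ruelle (1975). The additional step is to handle the small fraction of directions in which there is no hyperbolic control.

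## B Proof of the phase diagram (Theorem 3.1)

### B.1 Common notation and preliminary results

We study (3) for any fixed $x\in[0,1)$, including the target-free value $x=0$. With $\zeta=p/(p+n)$, its data are
$$
y=(1-x)(1-\zeta),\qquad z=(1-x)\zeta,\qquad B(0)=\frac zpZ^\top Z,\qquad W=\frac\beta pXX^\top .
$$
Put $E=xI-B$ and $G=\{W,E\}$. Since $\dot B=\{B,G\}$, the matrix $B(t)$ is congruent to $B(0)$. By Rellich's theorem, its eigenvalues $b$ and unit eigenvectors $v$ can be chosen analytic in $t$. They satisfy
$$
\dot b=4b(x-b)\langle v,Wv\rangle. \tag{6}
$$
Every nonzero eigenvalue therefore moves monotonically toward $x$, and the flow is global. Both losses are nonincreasing:
$$
\dot F_{\rm tr}=-\omega(BG^2),\qquad \dot F_{\rm pop}=-4\,\omega(WBE^2). \tag{7}
$$

Let $R=\max(1,\|B(0)\|,\|W\|)$, so that $\|B(t)\|\le R$ for all $t\ge0$. The Gaussian bound $\mathbb P(\|Z\|>\sqrt n+\sqrt p+u)\le e^{-u^2/2}$ (Davidson and Szarek, 2001), together with its analogue for $X$, gives $\mathbb P(R>v)\le2e^{-pv/8}$ for $v\ge9$. Hence
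$$
\mathbb E\big[e^{pR/16};R>9\big]\le4e^{-p/2}. \tag{8}
$$
Finally, let $\mu=\omega(B(0)W)=\|ZX\|_F^2/(nmp)$. It is an average of the variables $(ZX)_{ij}^2/p$, so $\mathbb E\mu^4\le C$. In this appendix, $C$ denotes absolute constants.

### B.2 Polynomial structure

**Lemma B.1.** *Evaluate mixed words $w,w'$ of length at most $k$ at $(B(0),W)$. For fixed $x$, the quantities*
$$
\mathbb E\,\omega(w)\qquad\text{and}\qquad(1-\zeta)\bar\beta\operatorname{Cov}\big(\omega(w),\omega(w')\big)
$$
*are polynomials in $(\zeta,\beta,h)$, where $h=1/p$, of degree at most $2k$ in each variable. The first equals $\omega_\theta(w)$ at $h=0$. The second is divisible by $h^2$.*

*Proof.* Write the trace as a ring with one edge for each entry of $Z$ or $X$, and apply Wick's formula. Suppose the word has $a$ letters $\mathsf b$ and $a'$ letters $\mathsf w$. A pairing produces a connected graph with $a+a'$ edges, one for each pair. Let it have $i,i',l$ vertices ranging over $n,m,p$ values respectively. Then
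$$g=a+a'+1-i-i'-l\ge0,$$
with equality exactly for trees. Since $nz/p=y$ and $m\beta/p=\bar\beta$, the pairing contributes
$$
\frac{n^im^{i'}p^l(z/p)^a(\beta/p)^{a'}}{py\bar\beta}=y^{i-1}z^{a-i}\bar\beta^{\,i'-1}\beta^{a'-i'}h^g .
$$
All exponents are nonnegative. Trees arise exactly from noncrossing pairings. These correspond bijectively to the partitions in (4), a block being a set of letters that share an $n$-vertex or an $m$-vertex.

For the covariance, only pairings that link the two rings contribute. With $a,a'$ now the total letter counts, such a pairing contributes
$$
(1-x)^{a-2}(1-\zeta)^{i-1}\zeta^{a-i}\bar\beta^{\,i'-1}\beta^{a'-i'}h^{g+1}
$$
to the rescaled covariance. The closed walk of the first ring crosses a linking edge exactly once, which is impossible in a tree. Thus $g\ge1$. ∎

The next lemma is a three-variable form of the interpolation argument in Chen et al. (2024a).

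**Lemma B.2.** *Let $Q(\zeta,\beta,h)$ have degree at most $q\ge1$ in each variable, and let $p_0\ge4q^2$ be an integer. Suppose $|Q|\le1$ at all points $\big(\frac p{p+n},\frac p{p+m},\frac1p\big)$ with $p\ge p_0$ and $n,m\ge1$. Then $|\partial_h^jQ|\le8(2q^2p_0)^j$ on $[0,1]^2\times[0,1/p_0]$ for all $j\ge0$.*

*Proof.* Markov's inequality states that $\max_I|f'|\le2q^2|I|^{-1}\max_I|f|$ for a polynomial of degree at most $q$ on an interval $I$. So if every point of $I$ is within $|I|/(4q^2)$ of a subset $\Sigma$, then $\max_I|f|\le2\sup_\Sigma|f|$.

For fixed $p$, the points $p/(p+n)$ are $1/p$-dense in $[0,1]$. The points $1/p$ with $p\ge p_0$ are $p_0^{-2}$-dense in $[0,1/p_0]$. Applying the observation in $\zeta$, then $\beta$, then $h$ gives $|Q|\le8$. Now apply Markov's inequality $j$ times in $h$. ∎

### B.3 Bounds on the coefficients

Fix $\ell$ and write $F=F_\ell$. The Taylor coefficients of $s\mapsto F(-\tau\log(1-s))$ at zero are the random variables
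$$
\widehat c_k=\frac1{k!}\sum_{j\le k}\left[{k\atop j}\right]\tau^jF^{(j)}(0).
$$

**Lemma B.3.** *For all $t\ge0$ and $j\ge0$,*
$$
|F^{(j)}(t)|\le9R^2\mu\,e^{4Rt}\,j!\,(24R^2)^j. \tag{9}
$$
*On the event $R\le9$, we have $|\widehat c_k|\le C\mu$ and $F(t)=\sum_k\widehat c_k(1-e^{-t/\tau})^k$ for all $t\ge0$. There is an absolute integer $C_0\ge144$ such that $\mathbb E[\widehat c_k^{\,2};R>9]\le e^{-p/8}$ whenever $p\ge C_0(k+1)^2$.*

*Proof.* Read cyclically, a mixed word changes letter at least twice. If its length is $k$, its trace can thus be written as
$$\operatorname{Tr}(B^{1/2}W^{1/2}M_1W^{1/2}B^{1/2}M_2),\qquad \|M_1\|\,\|M_2\|\le R^{k-2}.$$
Hence $|\omega(\text{word})|\le R^{k-2}\omega(BW)$. Moreover,
$$
\tfrac d{dt}\omega(BW)=4x\,\omega(W^2B)-2\omega(W^2B^2)-2\omega(WBWB)\le4R\,\omega(BW),
$$
so $\omega(B(t)W)\le\mu e^{4Rt}$.

The derivation $\mathcal D$ sends a word of length $k$ to words of length at most $k+2$, with absolute coefficients summing to at most $8k$. So $\mathcal D^jf_\ell$ has words of length at most $2j+3$ and absolute coefficient sum at most $\frac32\,24^jj!$. All these words are mixed unless $(\ell,j)=({\rm pop},0)$. This gives
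$$|F^{(j)}(t)|\le\tfrac32R\mu e^{4Rt}j!(24R^2)^j.$$
The remaining case of (9) follows by integrating the bound for $j=1$.

Suppose $R\le9$. Then $2\tau\cdot24R^2<1/2$. By (9), $F$ extends holomorphically to the $2\tau$-neighborhood of $[0,\infty)$, where $|F(t)|\le C\mu e^{36\operatorname{Re}t}$. The map $t=-\tau\log(1-s)$ sends the unit disc into this neighborhood, because $\operatorname{Re}t>-\tau\log2$ and $|\operatorname{Im}t|<\tau\pi/2$. The composition is bounded by $C\mu|1-s|^{-36\tau}$, whose integrals over the circles $|s|=r<1$ are at most $C\mu$. Cauchy's formula proves the second assertion.

For the last assertion, $\sum_j\left[{k\atop j}\right]=k!$ and (9) give $|\widehat c_k|\le9R^2\mu\,k!(24R^2)^k$. Use $R^q\le16^qq!\,e^{R/16}$, the Cauchy–Schwarz inequality and (8). The result is $\mathbb E[\widehat c_k^{\,2};R>9]\le e^{C(k+1)^2-p/4}$. ∎

### B.4 Summation and the faces of the prism

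*Proof of Theorem 3.1.* By Lemma B.3, $\mathbb E\widehat c_k^{\,2}\le C$ for $p\ge p_0=C_0(k+1)^2$ and all $n,m$. By Lemma B.1, $\mathbb E\widehat c_k$ and $(1-\zeta)\bar\beta\operatorname{Var}\widehat c_k$ are polynomials of degree at most $4k+6$ in each of $\zeta,\beta,h$. The first equals $c_{\ell,k}(\theta)$ at $h=0$, and the second vanishes there to second order.

Apply Lemma B.2 with $j=0,1,2$, and note that $h^2/((1-\zeta)\bar\beta)=\Delta^2$. We obtain
$$
|c_{\ell,k}(\theta)|\le C,\qquad|\mathbb E\widehat c_k-c_{\ell,k}(\theta)|\le\frac{C(k+1)^4}p,\qquad\operatorname{Var}\widehat c_k\le C(k+1)^8\Delta^2. \tag{10}
$$
The last two bounds hold for $p\ge p_0$. The first holds for all $\theta\in\mathcal P$ with $x<1$, and by continuity on all of $\mathcal P$.

*Part 1.* Convergence, continuity and analyticity follow from (10). The derivatives at zero are $d_{\ell,j}$ because (5) is the formal series $\sum_j d_{\ell,j}t^j/j!$ rewritten in the variable $s=1-e^{-t/\tau}$.

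*Part 2.* Let $s_T=1-e^{-T/\tau}<1$ and $k_*=\lfloor\sqrt{p/C_0}\rfloor$. Write
$$
F(t)-\mathcal F_\ell(t;\theta)=\sum_{k<k_*}\big(\widehat c_k-c_{\ell,k}(\theta)\big)s^k+\mathrm{Rem}(t).
$$
On $R\le9$, the remainder is at most $C_T(1+\mu)s_T^{k_*}$ for $t\le T$. On $R>9$, it is at most
$$9R^2\mu e^{4RT}+\sum_{k<k_*}|\widehat c_k|+C_T.$$
By (8) and Lemma B.3, the expectation over this second event is exponentially small in $p$ once $p\ge16(8T+1)$. Hence $\mathbb E\sup_{t\le T}|\mathrm{Rem}(t)|\le C_T/p$. Summing (10) against $s_T^k$ and using $1/p\le\Delta$ gives both bounds.

*Part 3.* The prism is compact, and each of its points is a limit of models with $p,n,m\to\infty$. Apply parts 1 and 2.

*Part 4.* Let $\alpha_\rho,\alpha_\psi,\alpha_\phi$ be the growth exponents of $\rho$, $\psi=p/n$ and $\phi=p/m$. We have
$$(x:y:z)=(1:\rho:\rho\psi),\qquad(\bar\beta:\beta)=(1:\phi).$$
Thus $\theta$ converges. The face containing its limit in its relative interior records the sign of $\alpha_\phi$ and which of $0,\alpha_\rho,\alpha_\rho+\alpha_\psi$ are largest.

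GGY (Theorem 3.1 and Proposition B.2) show that the potentially leading monomials of order $j$ are those given by trees. They are indexed by $u,v\ge0$ with $u+v\le j+1$ and by $0\le r\le j$, with $r\ge1$ for the population loss. The leading ones maximize $u(\alpha_\rho+\alpha_\psi)+v\alpha_\rho-r\alpha_\phi$. The formal phase, which is the collection of these maximizing sets, therefore records the same information as the face.

In our normalization, the monomial with index $(u,v,r)$ is $x^{j+1-u-v}y^vz^u\bar\beta^{\,r}\beta^{j-r}$, divided by $\bar\beta$ for the population loss. It has a nonzero limit exactly when it is leading. ∎

## C Large-time behavior (Section 4)

### C.1 Dimension-free approach to PCA (Theorem 4.2)

**Proof plan.** A trajectory that stays away from the optimum must stall on some interval $[t_0,Mt_0]$. On that interval, a fixed fraction of all directions is unstable. The remaining coordinates then determine the trajectory to exponential precision, apart from a small number of exceptional directions that we record separately. This confines the stalling initializations to a set of very small Gaussian measure.

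We prove the theorem with $2\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. All trajectories below satisfy the stated spectral condition at time zero. The constants $C$ and those implied by $O(\cdot)$ depend only on $K$. "Large $t_0$" means larger than a constant depending on $K$ and $\varepsilon$.

**Step 1: the row space and its Ritz values.** Put $D=A-P$, $P^\perp=I-P$ and $c=4/K^2$. The matrix $A$ solves (3) with $x=1$ and $W=S$. By (6), its nonzero eigenvalues stay in $[1/K,K]$, and $\|D(t)\|\le Ke^{-ct}$. Differentiating $P^\perp A=0$ and using $D=PDP$ gives
$$
\begin{aligned}
\dot P&=P^\perp S(P-D)+(P-D)SP^\perp,\\
\dot D&=\Omega D+D\Omega^\top-\{S,D^2\}-2DSD,\qquad\Omega=SP-PS-2PSP.
\end{aligned} \tag{11}
$$
Note that $\Omega+\Omega^\top\preceq0$. Let $L_0=L_0(K)$ be a Lipschitz constant of (11) for the norm $\|P\|+\|D\|$ on the set $\|P\|\le1$, $\|D\|\le K$.

Consider the mutually adjoint linear equations
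$$
\dot w=S(I-D)w,\qquad\dot\nu=-(I-D)S\nu. \tag{12}
$$
By (11), $P^\perp w$ solves a homogeneous linear equation. So the first equation transports $\operatorname{ran}P(t)$, and the second transports $\ker P(t)$.

For the Rayleigh quotient $\mathcal R(w)=\langle w,Sw\rangle/|w|^2$, differentiation gives
$$
\frac d{dt}\log|w|=\mathcal R(w)+O(e^{-ct}),\qquad
\frac d{dt}\mathcal R(w)=\frac{2|(S-\mathcal R(w))w|^2}{|w|^2}+O(e^{-ct}). \tag{13}
$$
The same formulas hold for $\nu$ with both signs reversed.

Call the ordered eigenvalues $r_i(t)$ and $r_i^\perp(t)$ of the compressions of $S$ to $\operatorname{ran}P(t)$ and $\ker P(t)$ the *Ritz values*. By (13) and the min–max principle, for $s\le t$,
$$r_i(t)\ge r_i(s)-Ce^{-cs},\qquad r_i^\perp(t)\le r_i^\perp(s)+Ce^{-cs}.$$
Since $\sum r_i=\operatorname{Tr}SP$ and $\sum r_i+\sum r_i^\perp=\operatorname{Tr}S$, it follows that
$$
\frac1p\Big(\sum_i|r_i(t)-r_i(s)|+\sum_i|r_i^\perp(t)-r_i^\perp(s)|\Big)\le2\big(\mathcal E(s)-\mathcal E(t)\big)+Ce^{-cs}. \tag{14}
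$$
In particular, $\mathcal E(t)\le\mathcal E(s)+Ce^{-cs}$.

**Step 2: reduction to a stall.** Let $M=M(K,\varepsilon)\ge2$ be a constant to be chosen in Step 7. Set
$$
\kappa=\frac\varepsilon8,\quad\chi=\Big(\frac\varepsilon{8K}\Big)^2,\quad\gamma=\min\Big(\kappa,\frac c{8M}\Big),\quad J=\Big\lceil\frac{4L_0M}c\Big\rceil,\quad\delta=\frac{\chi\gamma}{10J}.
$$
With $t_1=Mt_0$, say that a trajectory *stalls at $t_0$* if $\mathcal E(t_0)\ge\varepsilon$ and $\mathcal E(t_0)-\mathcal E(t_1)\le\delta$. We shall prove
$$
\mathbb P(\text{stall at }t_0)\le e^{-t_0p^2}\qquad\text{for all large }t_0. \tag{15}
$$

This implies the theorem. Take a large $t_*$ and put $T=M^{\lceil K/\delta\rceil}t_*$. Since $0\le\mathcal E\le K$, one of the times $t_0=M^kt_*$ with $0\le k<\lceil K/\delta\rceil$ has $\mathcal E(t_0)-\mathcal E(Mt_0)\le\delta$. If $\sup_{t\ge T}\mathcal E(t)>2\varepsilon$, then also $\mathcal E(t_0)\ge\varepsilon$ by (14). A union bound gives probability at most $\lceil K/\delta\rceil e^{-t_*p^2}\le e^{-p^2}$.

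**Step 3: subspaces with nearly constant growth rates.** Fix a stalling trajectory. For $u\in[0,\gamma)$, define the intervals
$$I_j=[u+j\gamma+\delta,\ u+(j+1)\gamma-\delta],\qquad-1\le j\le K/\gamma.$$
There are at most $J_0=K/\gamma+2$ of them. Call an index in either Ritz list *regular* if its values at $t_0$ and $t_1$ lie in the same $I_j$.

For uniformly random $u$, an index whose value changes by $\xi$ is irregular with probability at most $(|\xi|+2\delta)/\gamma$. By (14), for large $t_0$ we can fix $u$ so that at most $5\delta p/\gamma=\chi p/(2J)$ indices are irregular. Let $n_j$ and $n_j^\perp$ count the regular indices of the two lists in $I_j$.

Consider solutions $w$ of (12) in $\operatorname{ran}P$ that satisfy two conditions:

- $w(t_0)$ lies in the span of the Ritz vectors with values at least $\min I_j$;
- $w(t_1)$ lies in the span of the Ritz vectors with values at most $\max I_j$.

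Order the Ritz values increasingly, and let $i_-\le i_+$ be the extreme regular indices in $I_j$, if there are any. The two conditions have codimensions at most $i_--1$ and $n-i_+$. We can therefore choose an $n_j$-dimensional space $Y_j$ of such solutions.

By (13), $\mathcal R(w)$ stays within $Ce^{-ct_0}$ of $I_j$ throughout $[t_0,t_1]$. For large $t_0$, the growth rate $\frac d{dt}\log|w|$ of each nonzero $w\in Y_j$ thus stays within $\delta/2$ of $I_j$. Reversing the inequalities gives $n_j^\perp$-dimensional spaces $N_j$ of solutions $\nu$ in $\ker P$, with decay rates within $\delta/2$ of $I_j$.

There is a constant $C_*=C_*(K,\varepsilon)$ such that
$$
\sum_j|w^j(t)|\le C_*\Big|\sum_jw^j(t)\Big|\qquad(w^j\in Y_j,\ t_0\le t\le t_1), \tag{16}
$$
and likewise for the $N_j$. To see this, discard zero terms. For $i\ne j$, the function $\log(|w^i|/|w^j|)$ is monotone with speed at least $\delta$. The times at which some ratio lies in $[1/(2J_0),2J_0]$ therefore have total measure at most $H=J_0^2\log(2J_0)/\delta$. At every other time one term dominates, and (16) holds with constant $3$. For large $t_0$, each $t$ is within $2H$ of such a time. Over this distance, the norms of solutions change by a factor of at most $e^{CH}$. This proves (16).

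In particular, the sums $\bigoplus_jY_j(t)$ and $\bigoplus_jN_j(t)$ are direct. Let $Y_*(t)$ and $N_*(t)$ be their orthogonal complements in $\operatorname{ran}P(t)$ and $\ker P(t)$. Then
$$
\dim Y_*(t)+\dim N_*(t)\le\frac{\chi p}{2J}. \tag{17}
$$

**Step 4: there are many unstable directions.** Call a pair $(i,j)$ *unstable* if $(i-j)\gamma\ge\kappa$. We claim that
$$
\sum_{(i,j)\text{ unstable}}n_i^\perp n_j\ge\chi p^2. \tag{18}
$$
By (11),
$$\tfrac d{dt}\operatorname{Tr}SP=2\|P^\perp SP\|_F^2+O(pe^{-ct}).$$
So $\|P^\perp SP\|_F^2\le Cp/t_0$ at some $t'\in[t_0,t_1]$. By the Hoffman–Wielandt inequality, the Ritz values at $t'$ match the spectrum of $S$ up to $\ell^1$ distance $Cp/\sqrt{t_0}$. By (14) and the stall condition, they are within $\ell^1$ distance $3\delta p$ of the Ritz values at $t_0$.

Hence, at time $t_0$, the sum of the $n$ largest of all $p$ Ritz values exceeds $\sum r_i$ by at least $\varepsilon p/2$. This excess equals $\sum_k(r_k^{\perp\downarrow}-r_k^\uparrow)_+$, where the arrows indicate the ordering. Each term is at most $K$, so at least $\varepsilon p/(4K)$ terms are at least $\varepsilon/4$.

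After irregular indices are removed, at least $\varepsilon p/(8K)$ of the corresponding indices remain in each list. Every remaining $r^\perp$ exceeds every remaining $r$ by at least $\varepsilon/4\ge\kappa+\gamma$. All these pairs lie in unstable pairs of intervals, which proves (18).

**Step 5: partitioning the stalling trajectories.** We use the two precisions
$$\varrho_0=e^{-ct_0},\qquad\varrho_1=e^{-\kappa(t_1-t_0)}.$$
A subset of a ball of radius $r\ge1$ in a $d$-dimensional normed space can be split into at most $(5r/\varrho)^d$ pieces of diameter at most $\varrho\le1$. We apply this to tuples of matrices, with the maximum of their operator norms. For each stalling trajectory, fix the choices in Step 3 and orthonormal bases of the subspaces involved.

First, split the trajectories according to the lists $(n_j,n_j^\perp)$. Split them further so that $P(t_0)$ and the bases of all $Y_j(t_0)$ and $N_j(t_0)$ vary by at most $\varrho_0$. For large $t_0$, this gives at most
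$$(p+1)^{2J_0}(5/\varrho_0)^{2p^2}\le e^{Ct_0p^2}$$
classes. In each class pick a reference trajectory. Denote its projector and basis matrices at time $t_0$ by $\bar P,\bar Y_j,\bar N_i$.

Second, split each class so that the following vary by at most $\varrho_1$:

- the matrix $U(t_0)\bar P$, which has $n^2$ parameters;
- the blocks $\bar N_i^\top P(t_0)\bar Y_j$ for all pairs that are not unstable, which have at most $n(p-n)-\chi p^2$ parameters by (18);
- the bases of $Y_*(s_k)$ and $N_*(s_k)$ at the times $s_k=t_0+k(t_1-t_0)/J$, $0\le k<J$, which have at most $\chi p^2/2$ parameters by (17).

The total number of pieces is at most
$$
e^{Ct_0p^2}\varrho_1^{-np+\chi p^2/2}. \tag{19}
$$

**Step 6: each piece is small.** Let $U,U'$ belong to one piece, and mark quantities of the second trajectory by primes. Put
$$
\mathcal N=\max_{t_0\le t\le t_1}e^{-\kappa(t-t_0)}\big(\|P-P'\|+\|D-D'\|\big),\qquad\mathcal B=\varrho_1+\varrho_0\mathcal N .
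$$

Let $V=U(t_0)-U'(t_0)$. At time $t_0$, both $\|VP\|$ and $\|VP'\|$ are at most $\varrho_1+\varrho_0\|V\|$. Also $VP^\perp=U'(P-P')$. Thus
$$
\|V\|\le C(\varrho_1+\mathcal N),\qquad\|UU^\top-U'U'^\top\|=\|VU^\top+U'V^\top\|\le C\mathcal B. \tag{20}
$$
Now $D=U^\top(I-(UU^\top)^{-1})U$, and the middle factor has norm at most $C\varrho_0$ at $t_0$. Therefore $\|D-D'\|\le C\mathcal B$ at $t_0$.

By (11), the difference $D-D'$ solves the linear equation generated by $\Omega$, with a forcing term of norm at most $Ce^{-ct}(\|P-P'\|+\|D-D'\|)$. Since $\Omega$ generates contractions,
$$
\|D(t)-D'(t)\|\le C\mathcal B\,e^{\kappa(t-t_0)}\qquad(t_0\le t\le t_1). \tag{21}
$$

Take nonzero solutions $w\in Y_j$ for the first trajectory and $\nu\in N_i'$ for the second. By (12),
$$\tfrac d{dt}\langle\nu,w\rangle=-\langle S\nu,(D-D')w\rangle.$$
So $\xi=\langle\nu,w\rangle/(|\nu||w|)$ satisfies
$$
\dot\xi=g(t)\xi+O(\|D-D'\|),\qquad|g(t)-(i-j)\gamma|\le2\gamma .
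$$
The tolerance $2\gamma$ allows the two trajectories to have different shifts $u$.

If $(i,j)$ is unstable, then $g\ge\kappa-2\gamma$. We integrate backward from $|\xi(t_1)|\le1=\varrho_1e^{\kappa(t_1-t_0)}$.

Otherwise $g\le\kappa+2\gamma$, and we integrate forward. With $\nu,w$ normalized at $t_0$, the initial value is $\xi(t_0)=\langle\nu,(P-P')w\rangle$. Replacing $\nu$ and $w$ by the vectors with the same coordinates in the reference bases changes it by at most $2\varrho_0\mathcal N$. Step 5 then gives $|\xi(t_0)|\le2\mathcal B$.

In both cases, (21) yields
$$
|\xi(t)|\le Ct_1e^{2\gamma t_1}\mathcal B\,e^{\kappa(t-t_0)}. \tag{22}
$$

Since $P$ and $P'$ have equal rank, $\|P-P'\|$ is the maximum of $\langle\nu,w\rangle$ over unit vectors $w\in\operatorname{ran}P$ and $\nu\in\ker P'$. At a time $s_k$, decompose $w=w^*+\sum_jw^j$ and $\nu=\nu^*+\sum_i\nu^i$ along the subspaces of Step 3. Then
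$$
\langle\nu,w\rangle=\langle\nu,w^*\rangle+\langle\nu^*,w-w^*\rangle+\sum_{i,j}\langle\nu^i,w^j\rangle .
$$
By Step 5, $w^*$ is within $\varrho_1$ of $\operatorname{ran}P'$, and $\nu^*$ is within $\varrho_1$ of $\ker P$. The first two terms are thus at most $\varrho_1$ each. By (16), the sum is at most $C_*^2$ times the bound (22).

Together with (21), this bounds $\|P-P'\|+\|D-D'\|$ at the times $s_k$. On each following subinterval, that quantity grows by a factor of at most $e^{L_0t_1/J}$. Our choices give $2\gamma t_1+L_0t_1/J\le ct_0/2$. Hence, for large $t_0$,
$$
\mathcal N\le CC_*^2Mt_0\,\varrho_0^{-1/2}\mathcal B\le\frac{\mathcal B}{2\varrho_0}=\frac{\varrho_1}{2\varrho_0}+\frac{\mathcal N}2 .
$$
So $\mathcal N\le\varrho_1/\varrho_0$. The vector field in (1) is $C$-Lipschitz on $\|U\|\le\sqrt K$. By (20) and Grönwall's inequality run backward in time,
$$
\|U(0)-U'(0)\|\le e^{Ct_0}\varrho_1. \tag{23}
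$$

**Step 7: the volume count.** An operator-norm ball of radius $r$ in $\mathbb R^{n\times p}$ lies in a Frobenius ball of radius $r\sqrt n$. Bounding the Gaussian density by its maximum, its probability is at most $(er^2/(p\sigma^2))^{np/2}\le(Cr)^{np}$. By (19) and (23),
$$
\mathbb P(\text{stall at }t_0)\le e^{Ct_0p^2}\varrho_1^{\chi p^2/2}=\exp\Big[\Big(C-\tfrac12\chi\kappa(M-1)\Big)t_0p^2\Big].
$$
Here $C$ depends only on $K$, while $\chi$ and $\kappa$ do not depend on $M$. Choosing $M$ large enough proves (15), and with it Theorem 4.2. ∎

### C.2 Convergence uniformly in time (Theorem 4.1)

Let $F_{\min}$ be the minimum of the normalized train loss over all weights. By the Eckart–Young theorem,
$$
F_{\min}=-\frac{x^2}{2py\bar\beta}\sum_{i\le\min(n,p)}\lambda_i(W). \tag{24}
$$
We show that for every $\varepsilon>0$ there is $T$ such that, with probability tending to one,
$$
F_{\rm tr}(T)-F_{\min}\le\varepsilon,\qquad F_{\rm pop}(T)-F_{\rm pop}(\infty)\le\varepsilon. \tag{25}
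$$
By (7), both losses then vary by at most $\varepsilon$ after time $T$. By Theorem 3.1, so do their limits. Convergence on $[0,T]$ then gives both assertions of the theorem.

We use the following standard facts about Gaussian matrices. With probability tending to one, $R\le9$. The nonzero eigenvalues of $W$ lie within $o(1)$ of the interval with endpoints $(\sqrt{1-\beta_*}\pm\sqrt{\beta_*})^2$. The same holds for $B(0)$ with endpoints $(\sqrt{y_*}\pm\sqrt{z_*})^2$. In the square cases, the Marchenko–Pastur law has no atom at zero. Constants may now depend on $\theta_*$.

**Case 1: $z_*<y_*$.** Here $n>p$, and $B(0)\succeq b_0I$ for a constant $b_0\in(0,1]$. By (6),
$$
B(t)\succeq\frac{b_0}{1+36t}I,\qquad B(t)\succeq b_0xI .
$$
Put $\Phi=\omega(WE^2)=2(F_{\rm tr}-F_{\min})$, and let $\Pi$ project onto the range of $W$. Since $\min(m,p)\le2p\bar\beta$, we have $\omega(\Pi E^2)\le C$. Also $\operatorname{Tr}G^2\ge2\operatorname{Tr}W^2E^2$, because $\operatorname{Tr}WEWE\ge0$. By Cauchy–Schwarz and (7),
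$$
\Phi^2\le\omega(W^2E^2)\,\omega(\Pi E^2)\le C\omega(G^2)\le-C(1+t)\dot\Phi .
$$
Hence $\Phi(t)\le C/\log(1+t)$, which proves the train part of (25).

If $\beta_*=1/2$, then for every $s>0$,
$$
F_{\rm pop}(T)-F_{\rm pop}(\infty)\le\tfrac12\omega(E(T)^2)\le\frac{\Phi(T)}{2s}+\frac Cp\#\{i:\lambda_i(W)<s\}.
$$
Choose $s$ small and then $T$ large.

If $\beta_*\ne1/2$, then $W\preceq CW^2$. In an eigenbasis of $B$,
$$
\operatorname{Tr}W^2BE^2=\sum_{i,j}W_{ij}^2b_i(b_i-x)^2,\qquad\operatorname{Tr}BG^2=\sum_{i,j}W_{ij}^2b_i(b_i+b_j-2x)^2 .
$$
The terms of the first sum with $b_i\ge3x$ total at most $4\operatorname{Tr}BG^2$. The others total at most
$$3x\operatorname{Tr}W^2E^2\le\tfrac32x\operatorname{Tr}G^2\le C\operatorname{Tr}BG^2.$$
By (7), $|\dot F_{\rm pop}|\le C|\dot F_{\rm tr}|$. The population part of (25) thus follows from the train part.

**Case 2: $\beta_*<1/2$ and $z_*\ge y_*$.** Now $W\succeq I/C$, and $z_*>0$ because $x_*<1$. Note that $\omega=\operatorname{Tr}/(nz\bar\beta)$. Let $P$ project onto the range of $B$, and put
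$$
\Psi(t)=\frac1n\operatorname{Tr}(B-xP)^2,\qquad\Gamma(t)=\frac1n\Big(\sum_{i\le\min(n,p)}\lambda_i(W)-\operatorname{Tr}WP\Big).
$$
By (6), an eigenvalue starting in $[s,9]$ is within $s$ of $x$ after time $C/s^2$. The limiting fraction of nonzero eigenvalues starting below $s$ tends to zero with $s$. So $\Psi(T)$ is arbitrarily small for large $T$, with probability tending to one.

The identity $\frac12B^2-xB=\frac12(B-xP)^2-\frac12x^2P$ and (24) give
$$
F_{\rm pop}(T)-F_{\rm pop}(\infty)\le C\Psi(T),\qquad F_{\rm tr}(T)-F_{\min}\le C\Psi(T)+Cx^2\Gamma(T).
$$
It remains to make $x^2\Gamma(T)$ small. There are three possibilities.

- **$x_*=0$, $\beta_*=0$ or $y_*=z_*$.** Then $x^2\Gamma\to0$ uniformly in time. The respective reasons are $\Gamma\le9$, $\|W-I\|\to0$, and $\Gamma\le9(p-n)_+/n$.
- **$x_*>0$ and $0<y_*<z_*$.** Then $n\asymp p$, and the flow is $\dot U=U\{xW,I-A\}$. Condition on the data and apply Theorem 4.2 with covariance $xW$. Its hypotheses and its initial spectral condition hold for a fixed $K$ with probability tending to one.
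- **$x_*>0$, $y_*=0$ and $\beta_*>0$.** This is the narrow-latent regime with $\lim p/m\in(0,1)$. GGY (Theorem 4.3 and Proposition 4.4) prove that $UU^\top\to a(t)I$ and $USU^\top\to a(t)\,\mathfrak m(q(t))I$ in operator norm, in probability and uniformly on compact time intervals. Here $a(t)>0$, $q(t)\to+\infty$, and $\mathfrak m(q)$ is the mean of the Marchenko–Pastur law tilted by $e^{q\lambda}$. Their time unit differs from ours by a factor with a positive limit. Thus $n^{-1}\operatorname{Tr}SP(t)\to\mathfrak m(q(t))$. As $t\to\infty$, this tends to the upper spectral edge, which is $\lim\|S\|$. So $\Gamma(T)$ is small for large $T$.

This proves (25). ∎

### C.3 Free (Proposition 4.3)

Appendix B covers the finite system (3) with $x=0$. We may therefore use this system to compute the curves on the free facet. For it, $F_{\rm tr}=\frac12\omega(WB^2)\ge0$.

*Part 1.* With $\Pi$ the projector onto the range of $W$,
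$$
\tfrac d{dt}\omega(\Pi B)=-2\omega(WB^2)-2\omega(\Pi BWB)\le-4F_{\rm tr}.
$$
Since $F_{\rm tr}$ is nonincreasing, $4tF_{\rm tr}(t)\le\omega(\Pi B(0))$. The right side has mean $\min(m,p)/(p\bar\beta)\le2$. Theorem 3.1 gives $\mathcal F_{\rm tr}(t)\le1/(2t)$.

Now take models with $x\to0$. We have $\min(m,p)\le2p\bar\beta$ and $(1-x)\min(n,p)\le2py$. On $R\le9$, (24) therefore gives
$$
F_{\min}\ge-9x^2\min\Big(\frac1y,\frac1{(1-x)\bar\beta}\Big).
$$
This tends to zero unless $(y_*,\beta_*)=(0,1)$. For all $t\ge T$, the train loss then lies between $-o(1)$ and $1/(2T)+o(1)$, in probability. Together with convergence on $[0,T]$, this proves uniform convergence.

*Part 2.* With probability tending to one, the spectra of $W$ and $B(0)$ lie in a fixed compact subset of $(0,\infty)$. Put
$$\widetilde B=(1+t)B,\qquad Y=\widetilde B-(4W)^{-1},\qquad s=\log(1+t).$$
By (6), $\widetilde B\succeq I/C$. Since $\{W,(4W)^{-1}\}=I/2$, equation (3) becomes $dY/ds=-\{\widetilde B,\{W,Y\}\}$. Hence
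$$
\frac d{ds}\operatorname{Tr}WY^2=-2\operatorname{Tr}\big(\widetilde B\{W,Y\}^2\big)\le-\frac1C\operatorname{Tr}WY^2 .
$$
So $p^{-1}\operatorname{Tr}Y^2\le C(1+t)^{-1/C}$, uniformly in the dimensions. It follows that
$$
t^2F_{\rm tr}(t)=\tfrac1{32}\omega(W^{-1})+o(1),\qquad t^2\big(F_{\rm pop}(t)-F_{\rm pop}(\infty)\big)=\tfrac1{32}\omega(W^{-2})+o(1)
$$
as $t\to\infty$, again uniformly in the dimensions.

The Marchenko–Pastur law of ratio $\phi=\beta/\bar\beta<1$ has inverse moments $(1-\phi)^{-1}$ and $(1-\phi)^{-3}$. Therefore
$$
\omega(W^{-1})\to\frac1{y\bar\beta(1-2\beta)},\qquad\omega(W^{-2})\to\frac1{y(1-2\beta)^3}.
$$
Passing to the large-size limit by Theorem 3.1 gives both asymptotics. ∎
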